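# Minimax Rates for Private Copula Synthesis in Vertical Federated Learning with Client-wise Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Feng, Li and Wang (2025) fit a Gaussian copula to produce private synthetic data from vertically partitioned tables with missing blocks. Their Kullback–Leibler (KL) bounds decay no faster than $N^{-1/2}$ in the sample size $N$ and have no matching lower bound. We determine the minimax KL risk when the whole transcript must be private. Suppose that $K$ clients hold $p/K$ variables each, blocks are observed independently with probability $q$, the marginal densities are $\beta$-smooth, and each client has budget $\epsilon\le1$. The risk is then of order

$$p\,\min\Big\{1,\ (Nq)^{-\frac{2\beta}{2\beta+1}}+\frac{p^2}{KNq^2\tau\epsilon^2}\Big\},$$

where $\tau=1$ if the missing pattern is public and $\tau=q$ if it is protected. There are no logarithmic factors, and the lower bound covers arbitrarily interactive protocols. We also find the rate for unequal clients above an explicit sample size. Under unknown missingness at random with positive complete-case probability, a one-round protocol attains the optimal rate in $N$ with no residual bias.

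**Keywords:** Differential Privacy; Gaussian Copula; Minimax Risk; Missing Values; Vertical Federated Learning

## 1. INTRODUCTION

In vertical federated learning, several institutions record different variables on the same subjects. An institution often has no record of a given subject, so whole blocks of the joint table are missing. A differentially private synthetic table is useful here, because it is complete and can be analysed repeatedly at no further privacy cost.

Tang et al. (2025) proposed Gaussian copula synthesizers for this problem, together with a privacy notion called vertical distributed attribute differential privacy (VDADP). Their main utility results, Theorems 5–7, bound a KL divergence when blocks are missing completely at random (MCAR) or at random (MAR). All three bounds contain a term of order $N^{-1/2}$. The two MAR bounds also contain either a nonvanishing bias or contraction coefficients of an iterative scheme. No lower bound is given. Moreover, the perturbed ranks sent by their clients protect single comparisons rather than records (Section 2.2).

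The sharpest related results concern two parties with complete data. Chakraborty et al. (2025) found the rates for one correlation coefficient. Zare Moayedi et al. (2026) found the rates for a covariance matrix up to logarithmic factors, when each party sends one message without interaction. For two equal blocks, their squared Frobenius rate is $p^3/(N\epsilon^2)$. Auddy et al. (2026) treat two-server linear regression up to logarithmic factors, for protocols that exchange two messages on each fresh batch of subjects. These results do not cover many clients, unrestricted interaction, missing blocks or unknown marginals.

A separate literature studies density estimation under general MAR without privacy. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) show that likelihood methods may ignore the missing mechanism when complete cases have positive probability. We use this principle under the same kind of condition.

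This paper gives the minimax rate of the synthesis problem. Under MCAR with equal clients, our bounds match up to constants for all sample sizes, dimensions, numbers of clients, missing rates and budgets $\epsilon\le1$ (Theorem 2). Theorem 3 treats unequal clients, and Theorem 4 treats MAR. The main new tools are a Fisher information bound for fully interactive protocols and an aggregation rule whose truncation bias is proportional to the signal.

## 2. METHODOLOGY

### 2.1 Problem Setup and Notation

There are $N$ subjects and $K\ge2$ clients. The variables $1,\dots,p$, including any response, are split into blocks $I_1,\dots,I_K$ of sizes $p_1,\dots,p_K$. The rows $X_i$ are i.i.d. with law $P_\theta$, where $\theta=(\Omega,f_1,\dots,f_p)$ and

$$X_{ij}=F_j^{-1}(\Phi(Z_{ij})),\qquad Z_i\sim\mathcal N_p(0,\Omega).$$

Here $F_j$ is the distribution function of the density $f_j$.

Fix $\kappa\in(0,1)$, $\beta\ge1$ and $H>0$, and put $\gamma=2\beta/(2\beta+1)$. Let $\mathcal C$ be the set of correlation matrices with spectrum in $[\kappa,1/\kappa]$. Let $\mathcal D$ be the set of densities on $[0,1]$ with values in $[\kappa,1/\kappa]$. Let $\mathcal F\subset\mathcal D$ consist of those whose derivative of order $\lceil\beta\rceil-1$ is Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $H$. The parameter space is $\Theta=\mathcal C\times\mathcal F^p$, and

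$$\varrho^2(\theta,\theta')=\|\Omega-\Omega'\|_F^2+\sum_j\|f_j-f_j'\|_2^2 .$$

We write $\|\cdot\|$ for the Euclidean and operator norms. Unless stated otherwise, constants depend only on $(\kappa,\beta,H)$.

Let $R_{ik}=1$ if block $k$ of subject $i$ is observed, and $R_{ik}=0$ otherwise. Client $k$ holds the *cells* $O_{ik}$, equal to $(X_{ij})_{j\in I_k}$ if $R_{ik}=1$ and to a symbol $\perp$ otherwise. The pairs $(X_i,R_i)$ are i.i.d., and we consider two mechanisms.

- **MCAR.** The $R_{ik}$ are independent Bernoulli$(q_k)$ variables, independent of $X$. The $q_k\in(0,1]$ are known.
- **MAR.** $\Pr(R_i=r\mid X_i=x)=\omega_r(x)$ depends only on the coordinates observed under $r$. The functions $\omega_r$ are measurable and unknown, and $\omega_{(1,\dots,1)}\ge\varpi>0$.

A *protocol* has finitely many rounds and may use public randomness. In each round, a client determined by the past broadcasts a randomized function of its own cells and the earlier messages. The transcript $T$ contains everything public.

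**Definition 1.** Let $\epsilon_1,\dots,\epsilon_K\in(0,1]$. A protocol is *VDADP* if, for every $k$, changing one cell of client $k$ multiplies the probability of each transcript event by at most $e^{\epsilon_k}$. Under the *protected* convention, a cell may change to or from $\perp$. Under the *disclosed* convention, $R$ is part of $T$ and only observed values may change.

This is the definition of Tang et al. (2025), imposed on all messages because no party is trusted. Under MCAR, set $\tau_k=q_k$ in the protected case and $\tau_k=1$ in the disclosed case. Define

$$w_k=\frac{\tau_k\epsilon_k^2}{p_k},\qquad n_{kk}=Nq_k,\qquad n_{kl}=Nq_kq_l(w_k+w_l)\quad(k\ne l).$$

A *synthesizer* is any distribution $\widehat Q$ on $\mathbb R^p$ computed from $T$. Synthetic rows are drawn from it. The minimax risk under MCAR is

$$\mathcal R=\inf_{\text{VDADP protocol},\ \widehat Q}\ \sup_{\theta\in\Theta}\ \mathbb E\,D_{KL}(P_\theta\|\widehat Q).$$

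### 2.2 Preliminary

**Perturbed ranks.** Tang et al. (2025) apply randomized response to every pairwise comparison and transmit debiased ranks. For a fixed flipping probability, each transmitted rank has the true rank as its mean and has variance $O(N)$. Move one subject from the smallest value to the largest. By Chebyshev's inequality, the probability that its transmitted rank exceeds $N/2$ moves from $o(1)$ to $1-o(1)$. These messages therefore violate Definition 1 for any fixed budget once $N$ is large, and a different construction is needed.

**Mechanisms.** Adding independent $\operatorname{Lap}(\Delta/\epsilon)$ noise to a vector of $\ell_1$-sensitivity $\Delta$ is $\epsilon$-private (Dwork et al., 2006). So is sampling from a density proportional to $\exp\{-\epsilon D/(2\Delta)\}$, when the score $D$ has sensitivity $\Delta$ (McSherry and Talwar, 2007). Budgets add under adaptive composition.

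**Approximation.** Let $\mathsf P_M$ be the $L^2$ projection onto piecewise polynomials of degree less than $\lceil\beta\rceil$ on $M$ equal subintervals of $[0,1]$. Let $(e_a)$ be the orthonormal Legendre basis of this space. Uniformly over $g$ in a fixed Hölder ball of order $\beta$,

$$b_M:=\sup_x\sum_a|e_a(x)|\lesssim\sqrt M,\qquad \|g-\mathsf P_Mg\|_\infty\lesssim M^{-\beta}. \tag{2.1}$$

Thus $\|g\|_\infty\lesssim M^{-\beta}+\sqrt M\|g\|_2$. Optimizing over $M$ gives

$$\|g\|_\infty\lesssim\|g\|_2^{\gamma}. \tag{2.2}$$

### 2.3 The Sanitization Method under MCAR

Each client estimates its marginals and then publishes one noisy bit per subject. The other clients correlate these bits with their own exact data and privatize the aggregate. Letting one party randomize and another aggregate follows McGregor et al. (2010) and Chakraborty et al. (2025). Sampling a coordinate is standard in local privacy (Duchi et al., 2018), and the final inversion is that of Spearman's coefficient (Liu et al., 2012).

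Call the system *balanced* if $p_k=d$, $q_k=q$ and $\epsilon_k=\epsilon$ for all $k$. In that case write $\tau=\tau_k$ and

$$\zeta=\frac{pd}{Nq^2\tau\epsilon^2}.$$

**Algorithm 1.** Form three disjoint groups of $n=\lfloor N/3\rfloor$ subjects. Steps 1, 2 and 3–4 use the first, second and third group, respectively. Below, $j\in I_k$, and any term multiplied by $R_{ik}=0$ is zero.

1. *Marginals.* With $M_k=\lceil(Nq_k)^{1/(2\beta+1)}\rceil$, client $k$ releases the coefficients
$$(nq_k)^{-1}\Big\{\sum_iR_{ik}e_a(X_{ij})+\operatorname{Lap}(2p_kb_{M_k}/\epsilon_k)\Big\}.$$
Let $\hat f_j$ be the $L^2$ projection of the resulting function onto $\mathcal D$, and let $\hat F_j$ be its distribution function.

2. *Centering.* Client $k$ releases $(nq_k)^{-1}\{\sum_iR_{ik}\hat F_j(X_{ij})+\operatorname{Lap}(p_k/\epsilon_k)\}$, clipped to $[0,1]$. Call this $\hat m_j$, and put $s_{ij}=\hat F_j(X_{ij})-\hat m_j\in[-1,1]$.

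3. *Bits.* Draw public independent indices $J_{ik}$, uniform on $I_k$. With $\eta_k=\epsilon_k/8$, client $k$ releases $B_{ik}\in\{\pm1\}$ with mean $\eta_kR_{ik}s_{iJ_{ik}}$. Under the disclosed convention it releases $B_{ik}=0$ instead when $R_{ik}=0$.

4. *Aggregation.* Form a $p\times p$ matrix $\widehat\Gamma$ by Rule L or Rule E below.

5. *Output.* Let $\widehat\Omega$ be the Frobenius projection of $(2\sin(2\pi\widehat\Gamma_{jj'}))_{j,j'}$ onto $\mathcal C$. Output $P_{\hat\theta}$, where $\hat\theta=(\widehat\Omega,\hat f_1,\dots,\hat f_p)$.

**Rule L (Laplace).** Label each pair of distinct clients so that $w_k\ge w_l$. For $j\in I_k$ and $j'\in I_l$, client $l$ releases

$$\widehat\Gamma_{jj'}=\widehat\Gamma_{j'j}=\frac{p_k}{n\eta_kq_kq_l}\Big\{\sum_i\mathbf 1\{J_{ik}=j\}B_{ik}R_{il}s_{ij'}+\operatorname{Lap}(6Kp_l/\epsilon_l)\Big\}.$$

For $j,j'\in I_l$, it releases $\widehat\Gamma_{jj'}=(nq_l)^{-1}\{\sum_iR_{il}s_{ij}s_{ij'}+\operatorname{Lap}(6p_l^2/\epsilon_l)\}$.

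**Rule E (exponential, for balanced systems).** Put $\eta=\epsilon/8$, $\alpha=\eta q^2/d$, $b=(d\zeta)^{-1/2}$ and $\psi(t)=b\sin(t/b)$. For each observed subject, client $l$ replaces its own bit $B_{il}$ by a fresh secret variable. This variable equals $\pm1$ with probabilities $(q/\tau\pm\eta q\,s_{iJ_{il}})/2$ and is $0$ otherwise. With $\mathbf e_j$ the coordinate vectors of $\mathbb R^p$, the client forms

$$Y_i=R_{il}\sum_{k=1}^KB_{ik}\,\mathbf e_{J_{ik}}s_{i,I_l}^\top,\qquad D(A)=\sup_{\|V\|_F\le1}\Big|\frac1n\sum_i\psi(\langle V,Y_i\rangle)-\alpha\langle V,A\rangle\Big|,$$

where $A,V\in\mathbb R^{p\times d}$. It draws the column block $\widehat\Gamma_{\cdot,I_l}$ from the Lebesgue density proportional to $\exp\{-n\epsilon D(A)/(8b)\}$.

Scores that maximize over directions appear in Hopkins et al. (2022), and Zare Moayedi et al. (2026) also truncate projections rather than records. What removes the logarithms here is that $\psi$ is odd and the bits are nearly symmetric. The truncation bias then carries the same small factor $\alpha$ as the signal.

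### 2.4 The Sanitization Method under MAR

Under MAR we privatize enough statistics to evaluate the observed-data likelihood. Put $z_f=\Phi^{-1}\circ F$. For a row $O$ whose observed coordinates form the set $S$, the log-likelihood is

$$\ell_\theta(O)=\sum_{j\in S}\log f_j(X_j)+c_\theta(O),$$

$$c_\theta(O)=-\tfrac12\log\det\Omega_S-\tfrac12\sum_{j,j'\in S}(\Omega_S^{-1}-I)_{jj'}\,z_{f_j}(X_j)z_{f_{j'}}(X_{j'}).$$

Let $L=\lceil2\log_2N\rceil$, and consider the dyadic intervals of levels $0,\dots,L$. For a function $g$, let $[g]$ be $g$ evaluated after each coordinate is rounded to the midpoint of its level-$L$ interval. For univariate $g$, let $\mathsf V(g)$ be the supremum of $|g|$ plus the total variation of $g$, both on $[2^{-L-1},1-2^{-L-1}]$.

The step function $[g]$ is a constant plus a sum of jumps. The indicator of the region to the right of a jump is a sum of at most $L$ dyadic indicators. This gives an expansion, linear in $g$,

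$$[g]=\sum_Eg_E\mathbf 1_E,\qquad\sum_E|g_E|\le(L+1)\mathsf V(g). \tag{2.3}$$

Let $\mathcal A_k$ consist of $\{\perp\}$ and all products of $p_k$ such intervals. Multiplying the expansions (2.3) writes $[c_\theta]$ as a linear combination of indicators of sets $A_1\times\dots\times A_K$ with $A_k\in\mathcal A_k$.

**Algorithm 2.** Put $\epsilon=\min_k\epsilon_k$.

1. For every $i$ and $A\in\mathcal A_k$, client $k$ releases $U_{ik}(A)=\mathbf 1\{O_{ik}\in A\}+\operatorname{Lap}(4(L+1)^{p_k}/\epsilon)$.

2. For every $j\in I_k$ and dyadic interval $E$, it releases $\hat\nu_j(E)=N^{-1}\{\sum_iR_{ik}\mathbf 1\{X_{ij}\in E\}+\operatorname{Lap}(4p_k(L+1)/\epsilon)\}$.

3. Set $\hat\mu(A_1\times\dots\times A_K)=N^{-1}\sum_i\prod_kU_{ik}(A_k)$. Extend $\hat\mu$ and $\hat\nu_j$ linearly through the expansions above.

4. Output $P_{\hat\theta}$, where $\hat\theta$ maximizes $\widehat\Lambda(\theta)=\sum_j\hat\nu_j([\log f_j])+\hat\mu([c_\theta])$ over $\Theta$.

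A measurable maximizer exists, since $\Theta$ is compact in the uniform norm and $\widehat\Lambda$ is continuous. Dyadic releases go back to Chan et al. (2011), and products of componentwise releases are used by Amorino and Gloter (2025).

## 3. THEORETICAL JUSTIFICATION

All proofs are in the Appendix.

### 3.1 Preliminary Results

**Lemma 1.** *For $\theta,\theta'\in\mathcal C\times\mathcal D^p$, we have $D_{KL}(P_\theta\|P_{\theta'})\lesssim\varrho^2(\theta,\theta')\lesssim p$.*

Errors in the marginals thus enter quadratically, with a constant free of the dimension. This is the source of the improvement over $N^{-1/2}$.

**Lemma 2.** *Assume MCAR, uniform marginals and $\Omega\succ I/2$. For $j\ne j'$, let $\mathcal I_{jj'}$ be the Fisher information about $\Omega_{jj'}$ in the transcript of a VDADP protocol. Then, for all $k$ and $l$, the average of $\mathcal I_{jj'}$ over $j\in I_k$, $j'\in I_l$, $j\neq j'$ is at most $16\,n_{kl}$.*

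The bound holds for any number of rounds and any reuse of subjects. Like McGregor et al. (2010) and Hadar et al. (2019), we use the product form of a transcript's likelihood. Fisher information arguments under privacy appear in Barnes et al. (2020) and Chakraborty et al. (2025).

### 3.2 Privacy Guarantee and Utility Guarantee

**Theorem 1 (Privacy).** *Algorithm 1, with either rule, and Algorithm 2 are VDADP under both conventions.*

**Theorem 2 (Minimax risk under MCAR).** *For every balanced system and all $N\ge1$, $K\ge2$, $d\ge1$ and $q,\epsilon\in(0,1]$,*

$$\mathcal R\asymp p\,\min\Big\{1,\ (Nq)^{-\gamma}+\frac{p^2}{KNq^2\tau\epsilon^2}\Big\}.$$

*When $\zeta<1$, Algorithm 1 with Rule E attains this rate.*

Tang et al. (2025) assume distribution functions with $2h$ bounded derivatives, which corresponds to $\beta=2h-1$. In fixed dimension, Theorem 2 replaces their rate $N^{-1/2}$ by $N^{-(4h-2)/(4h-1)}$, which is $N^{-2/3}$ or faster. The dependence term exceeds their term $p^2/(Nq^2)$ by the factor $d/(\tau\epsilon^2)$. The lower bound shows that this factor is unavoidable once the messages are private. In particular, hiding which blocks are missing multiplies the dependence term by $1/q$.

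For $K=2$ and $q=1$, the dependence term is $p^3/(N\epsilon^2)$. This is the order found by Zare Moayedi et al. (2026) for noninteractive covariance estimation. Here it holds without logarithms and against all interactive protocols.

**Theorem 3 (Unequal clients).** *Under MCAR, for every $N$,*

$$\mathcal R\gtrsim\sum_kp_k(1+Nq_k)^{-\gamma}+\sum_{k,l}\frac{p_kp_l}{p+n_{kl}}. \tag{3.1}$$

*If $N(\min_kq_k)^3(\min_k\epsilon_k)^3\ge K^2\max_kp_k^4$, then*

$$\mathcal R\asymp\sum_kp_k(Nq_k)^{-\gamma}+\sum_{k,l}\frac{p_kp_l}{n_{kl}},$$

*and Algorithm 1 with Rule L attains this rate.*

Thus $n_{kl}$ is the effective sample size for the dependence between clients $k$ and $l$. It is governed by the larger of $w_k$ and $w_l$. Rule L needs only sums and Laplace noise.

**Theorem 4 (Utility under MAR).** *There is a constant $C$, depending only on $(\kappa,\beta,H,p,\varpi)$, such that for all $N\ge2$, all $\theta\in\Theta$ and all MAR mechanisms, Algorithm 2 satisfies*

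$$\mathbb E\,D_{KL}(P_\theta\|P_{\hat\theta})\le C\Big\{N^{-\frac{2\beta}{2\beta+1}}+\Big(\frac{(\log 2N)^C}{N\epsilon^{2K}}\Big)^{\frac{2\beta+1}{2\beta+2}}\Big\}.$$

For fixed $\epsilon$, the second term is of smaller order than the first. The first is optimal by (3.1), since complete observation is a MAR mechanism. The bound has no bias term and no contraction coefficient, and the mechanism need not be monotone or smooth.

**Remark 1.** Tang et al. (2025) measure the divergence from a copula fitted to the full data. Our upper bounds are proved for $\mathbb E\varrho^2(\theta,\hat\theta)$. By Lemma 1 and the triangle inequality, they also bound the divergence from any full-data fit in $\mathcal C\times\mathcal D^p$ whose mean squared $\varrho$-error is of no larger order.

**Remark 2.** Our positivity condition is stronger than the unconditional pairwise condition of Tang et al. (2025). That weaker condition does not support the rate.

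To see this, take $K=p=2$, $\Omega_{12}=r\in(0,1-\kappa]$ and $f_1=1$. Observe $X_1$ always, and observe $X_2$ exactly when $X_1\ge1/2$. Put $z=\{2(1-r^2)\log N\}^{1/2}$ and $u=\Phi(-z)$. Then

$$\Pr(Z_1\ge0,\ Z_2\le-z)\le\Pr(Z_2-rZ_1\le-z)\le1/(2N).$$

Compare $f_2=1$ with $f_2=1+au^\beta\varphi(x/u)$, where $\varphi$ is a smooth mean-zero bump on $(0,1)$ and $a$ is small. When coupled through $Z$, the two observed data sets agree with probability at least $1/2$. The two laws are at squared Hellinger distance $\gtrsim u^{2\beta+1}$. Hence every method, private or not, has worst-case KL risk at least $N^{-(2\beta+1)(1-r^2)+o(1)}$. This is slower than $N^{-1/2}$ when $r$ is close to one.

## 4. CONCLUSION

For balanced systems under MCAR, we have determined the KL risk of private copula synthesis up to constants at every sample size. For unequal clients we have done so above an explicit sample size. Under MAR we have attained the optimal rate in $N$.

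The results concern continuous bounded variables, pure privacy and broadcast protocols. The MCAR protocols use the observation rates and the smoothness. We do not claim efficient implementations of Rule E or of the maximization in Algorithm 2. The optimal dependence on $p$, $K$ and $\epsilon$ under MAR remains open.

## APPENDIX: PROOFS

### A.1 Proof of Lemma 1

Let $X\sim P_\theta$, $Z_j=z_{f_j}(X_j)$, $\Delta_j=z_{f'_j}(X_j)-Z_j$ and $A=(\Omega')^{-1}-I$. The formula for the copula density gives

$$D_{KL}(P_\theta\|P_{\theta'})=\sum_jD_{KL}(f_j\|f'_j)+D_{KL}\big(\mathcal N(0,\Omega)\|\mathcal N(0,\Omega')\big)+\mathbb E\,\Delta^\top AZ+\tfrac12\mathbb E\,\Delta^\top A\Delta .$$

First, $D_{KL}(f_j\|f_j')\le\int(f_j-f_j')^2/f_j'\le\kappa^{-1}\|f_j-f_j'\|_2^2$. The Gaussian divergence is $\frac12\sum(\lambda-1-\log\lambda)$, summed over the eigenvalues of $(\Omega')^{-1/2}\Omega(\Omega')^{-1/2}$. These lie in $[\kappa^2,\kappa^{-2}]$, so the sum is $\lesssim\|\Omega-\Omega'\|_F^2$.

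Talagrand (1996) proved $W_2^2(\nu,\mathcal N(0,1))\le2D_{KL}(\nu\|\mathcal N(0,1))$. Since $Z_j+\Delta_j$ is an increasing function of $Z_j$, the two are optimally coupled. Since $z_{f_j'}$ maps $f_j'$ to $\mathcal N(0,1)$, we get $\mathbb E\Delta_j^2\le2D_{KL}(f_j\|f_j')$. This bounds the last term.

Finally, $\Delta_j$ is a function of $Z_j$, and $\mathbb E[Z\mid Z_j]=\Omega\mathbf e_jZ_j$. Using $\Omega_{jj}=1$,

$$\mathbb E\,\Delta^\top AZ=\sum_j\big((\Omega')^{-1}(\Omega-\Omega')\big)_{jj}\,\mathbb E[\Delta_jZ_j]\le\kappa^{-1}\|\Omega-\Omega'\|_F\,(\mathbb E\|\Delta\|^2)^{1/2}.$$

The bound $\varrho^2\lesssim p$ follows from the definitions of $\mathcal C$ and $\mathcal D$. ∎

### A.2 Proof of Lemma 2

Take as reference measure the law of $T$ on one fixed data set, with the same pattern in the disclosed case. By privacy, $T$ has a bounded density with respect to it. Grouping messages by speaker writes this density as $\prod_kh_k(T\mid O_{1k},\dots,O_{Nk})$. Changing one cell of client $k$ changes $h_k$ by a factor of at most $e^{\epsilon_k}$. Boundedness justifies differentiating in $\Omega$ under the integral.

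*Step 1: reduction to independent variables.* Write $Z_i=W_i+G_i/\sqrt2$, with independent $W_i\sim\mathcal N(0,\Omega-I/2)$ and $G_i\sim\mathcal N(0,I)$. Increasing $\Omega_{jj'}$ by $t$ is the same as giving $G_{ij}$ and $G_{ij'}$ covariance $2t$. The score of $T$ is therefore $2\mathbb E[\sum_iG_{ij}G_{ij'}\mid T]$.

Put $\xi_{ij}=R_{ik}G_{ij}$ for $j\in I_k$. If $R_{ik}=0$, then $G_{ij}$ is centered and independent of $T$ and of all the other variables. So we may replace $G$ by $\xi$ in the score. With $S=\sum_i\xi_{ij}\xi_{ij'}$ and $\mathcal T=(T,W)$, Jensen's inequality gives

$$\mathcal I_{jj'}\le4\,\mathbb E\big(\mathbb E[S\mid\mathcal T]\big)^2 .$$

If $j$ and $j'$ lie in the same block $k$, this is at most $4\mathbb ES^2=4Nq_k$, as required.

*Step 2: reduction to single subjects.* Let $j\in I_k$ and $j'\in I_l$ with $k\ne l$. Write $a_i=\xi_{ij}$ and $a_i'=\xi_{ij'}$. By the product form of the density, the arrays $(R_{ik},G_{i,I_k})_{i\le N}$ of different clients are independent given $\mathcal T$.

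Let $\mathcal H_i$ be generated by $\mathcal T$ and all $(R_{i'},G_{i'})$ with $i'\ne i$. Put $\mu_{ij}=\mathbb E[\xi_{ij}\mid\mathcal H_i]$. By conditional independence, $\mu_{ij}$ depends only on $\mathcal T$ and the variables of client $k$.

Let $\Sigma$ and $\Sigma'$ be the covariance matrices of $a$ and $a'$ given $\mathcal T$. Independence gives $\operatorname{Var}(S\mid\mathcal T)\ge\operatorname{tr}(\Sigma\Sigma')$. Gram–Schmidt in increasing order of $i$ gives $\Sigma=\mathsf L\mathsf L^\top$ with $\mathsf L$ lower triangular. Gram–Schmidt in decreasing order gives $\Sigma'=\mathsf U\mathsf U^\top$ with $\mathsf U$ upper triangular. Both $\mathsf L^\top$ and $\mathsf U$ are upper triangular, so

$$\operatorname{tr}(\Sigma\Sigma')=\|\mathsf L^\top\mathsf U\|_F^2\ge\sum_i\mathsf L_{ii}^2\mathsf U_{ii}^2 .$$

Now $\mathsf L_{ii}^2$ is the conditional mean squared error of an $\mathcal H_i$-measurable predictor of $a_i$. It is therefore at least $\mathbb E[(a_i-\mu_{ij})^2\mid\mathcal T]$. The analogous bound holds for $\mathsf U_{ii}^2$. Using conditional independence again,

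$$\mathbb E\operatorname{Var}(S\mid\mathcal T)\ge\sum_i\mathbb E\big[(a_i-\mu_{ij})^2(a_i'-\mu_{ij'})^2\big].$$

Given $\mathcal H_i$, the variables $a_i$ and $a_i'$ are independent, with means $\mu_{ij}$ and $\mu_{ij'}$. Multiplying their conditional variances shows that the $i$th term is at least

$$\mathbb E\big[a_i^2a_i'^2-\mu_{ij}^2a_i'^2-a_i^2\mu_{ij'}^2\big].$$

Since $\mathbb ES^2=\sum_i\mathbb E\,a_i^2a_i'^2$, subtraction yields

$$\mathcal I_{jj'}\le4\sum_i\mathbb E\big[\mu_{ij}^2\xi_{ij'}^2+\xi_{ij}^2\mu_{ij'}^2\big]. \tag{A.1}$$

*Step 3: privacy.* In the protected case, the law of $(R_{ik},G_{i,I_k})$ given $\mathcal H_i$ has a density $h\in[e^{-\epsilon_k},e^{\epsilon_k}]$ with respect to its prior law. Thus $|h-1|\le2\epsilon_k$. For a unit vector $v$, integrating under the prior gives

$$|v^\top\mu_{i,I_k}|=\big|\mathbb E[R_{ik}\,v^\top G_{i,I_k}(h-1)]\big|\le2\epsilon_kq_k .$$

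In the disclosed case, the same argument with $R_{ik}$ fixed gives the bound $2\epsilon_kR_{ik}$. In both cases,

$$\mathbb E\big[\|\mu_{i,I_k}\|^2\|\xi_{i,I_l}\|^2\big]\le4\epsilon_k^2\tau_kq_kq_lp_l=4p_kp_l\,q_kq_lw_k .$$

Summing (A.1) over $j\in I_k$ and $j'\in I_l$ gives $16p_kp_ln_{kl}$. ∎

### A.3 Proof of Theorem 1

In Algorithm 1, a cell belongs to at most one group. Given the earlier messages, it affects only its owner's releases on that group. Steps 1 and 2 have $\ell_1$-sensitivities at most $2p_kb_{M_k}$ and $p_k$, so each costs $\epsilon_k$ on its own group.

In the third group, the bit has likelihood ratio at most $(1+\eta_k)/(1-\eta_k)\le e^{\epsilon_k/3}$. Under Rule L, a cell of client $l$ enters at most $Kp_l$ cross sums and $p_l^2$ within-block sums, and changes each by at most 2. Each of these two families costs $\epsilon_l/3$. Under Rule E, fix the uniform variables that generate the secret bits. A cell then changes one summand of $D$, so $D$ has sensitivity $2b/n$ and the draw costs $\epsilon/2$.

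In Algorithm 2, a cell lies in at most $(L+1)^{p_k}$ sets of $\mathcal A_k$, and each coordinate lies in $L+1$ intervals. Steps 1 and 2 therefore cost $\epsilon/2$ each. ∎

### A.4 Lower Bounds in Theorems 2 and 3

*Dependence.* Take uniform marginals and $\Omega=I+\Xi$, with $\Xi$ symmetric and zero on the diagonal. Put $r=(1-\kappa)/2$. Let $\chi$ equal 1 on $[0,r/2]$, equal 0 on $[r,\infty)$, and be linear in between.

Give $(\Xi_{jj'})_{j'<j}$ the prior density $\lambda$ proportional to $\chi(\|\Xi\|)^2$ times the product $\mathcal N(0,\sigma^2)$ density. On its support, $\Omega\in\mathcal C$ and $I/2\prec\Omega\prec3I/2$. Under the product law, $\mathbb E\|\Xi\|\lesssim\sigma\sqrt p$. Choosing $\sigma^2=c/p$ with $c$ small makes the normalizing constant at least $1/2$. Since $\|\Xi\|$ is 1-Lipschitz in each entry,

$$\mathbb E_\lambda(\partial_{jj'}\log\lambda)^2=4\int(\partial_{jj'}\sqrt\lambda)^2\lesssim r^{-2}+\sigma^{-2}\lesssim p .$$

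Fix any synthesizer $\widehat Q$. Let $m_j$ and $\tilde m_j$ be the conditional means of $\operatorname{sign}(X_j-1/2)$ given $X_{<j}$, under $P_\theta$ and $\widehat Q$ respectively. Write $\mathbb E_*$ for expectation over a fresh row from $P_\theta$. The chain rule and Pinsker's inequality give

$$D_{KL}(P_\theta\|\widehat Q)\ge\tfrac12\sum_j\mathbb E_*(m_j-\tilde m_j)^2 .$$

For $j'<j$ we have $\mathbb E_*[Z_{j'}m_j]=\mathbb E_*[Z_{j'}\operatorname{sign}Z_j]=\sqrt{2/\pi}\,\Xi_{jj'}$. Define $\widetilde\Xi_{jj'}=\sqrt{\pi/2}\,\mathbb E_*[Z_{j'}\tilde m_j]$. For any square-integrable $g$, $\sum_{j'}(\mathbb E_*Z_{j'}g)^2\le\|\Omega\|\,\mathbb E_*g^2$. Hence

$$D_{KL}(P_\theta\|\widehat Q)\gtrsim\sum_{j'<j}(\widetilde\Xi_{jj'}-\Xi_{jj'})^2 .$$

The bounded quantity $\widetilde\Xi_{jj'}$ depends only on $T$ and on the law of $Z_{<j}$, which does not involve $\Xi_{jj'}$. We may therefore apply the van Trees inequality (Gill and Levit, 1995) in that coordinate, holding the others fixed, and then average. This gives

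$$\mathbb E(\widetilde\Xi_{jj'}-\Xi_{jj'})^2\ge\big\{\mathbb E_\lambda\mathcal I_{jj'}+\mathbb E_\lambda(\partial_{jj'}\log\lambda)^2\big\}^{-1}.$$

Lemma 2 and the convexity of $t\mapsto1/t$ now yield

$$\mathcal R\gtrsim\sum_{k\ne l}\frac{p_kp_l}{p+n_{kl}}+\sum_k\frac{p_k(p_k-1)}{p+n_{kk}}. \tag{A.2}$$

*Marginals.* Take $\Omega=I$ and reveal all observed data. For $j\in I_k$, put $M=\lceil(1+Nq_k)^{1/(2\beta+1)}\rceil$. With independent uniform signs $\sigma_{jm}$ and a smooth mean-zero bump $\varphi$ on $(0,1)$, let

$$f_j(x)=1+aM^{-\beta}\sum_{m=0}^{M-1}\sigma_{jm}\varphi(Mx-m).$$

For a small constant $a$, $f_j\in\mathcal F$. Flipping one sign moves $f_j$ by order $aM^{-\beta-1}$ in $L^1$. It changes the law of the data by KL divergence $\lesssim Nq_ka^2M^{-2\beta-1}\le a^2$. By Assouad's lemma (Tsybakov, 2009, Chapter 2), every estimator of $f_j$ has mean total variation error $\gtrsim M^{-\beta}$ under this prior.

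The conditional law $\widehat Q(X_j\in\cdot\mid X_{<j})$, at a fresh $X_{<j}$, is such an estimator, because $X_{<j}$ carries no information on $f_j$. The chain rule and Pinsker's inequality give $\mathcal R\gtrsim\sum_kp_k(1+Nq_k)^{-\gamma}$. This dominates the terms $p_k/(p+n_{kk})$ absent from (A.2), so (3.1) follows.

In a balanced system, $p+n_{kl}=p(1+2/\zeta)$ for $k\ne l$, and $K(K-1)d^2\ge p^2/2$. So (3.1) gives the lower bound in Theorem 2. Under the sample size condition of Theorem 3, every $n_{kl}$ is at least $p$, which gives the lower bound there. ∎

### A.5 Upper Bounds in Theorems 2 and 3

In Theorem 2 we may assume $\zeta<1$, since otherwise any fixed $P_{\theta'}$ suffices by Lemma 1. In both theorems we then have $N\ge3$ and $Nq_k\ge1$.

*Step 1: marginals and centering.* Each released coefficient is unbiased, with variance $\lesssim(Nq_k)^{-1}+p_k^2M_k(Nq_k\epsilon_k)^{-2}$. Projection onto the closed convex set $\mathcal D$ cannot increase the error. By (2.1),

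$$\mathbb E\|\hat f_j-f_j\|_2^2\lesssim(Nq_k)^{-\gamma}+(p_k/\epsilon_k)^2(Nq_k)^{-2\gamma}. \tag{A.3}$$

Let $s$ be the vector $(s_{ij})_j$ of a subject in the third group. Conditionally on the first two groups and their releases, put $u=\mathbb Es$ and $\Gamma=\mathbb Ess^\top$. The sum defining $\hat m_j$ has fourth central moment $\lesssim(nq_k)^2+nq_k$, and clipping only reduces the error. Hence

$$(\mathbb E\|u\|^4)^{1/2}\le\sum_j(\mathbb Eu_j^4)^{1/2}\lesssim\sum_kp_k\Big\{\frac1{Nq_k}+\frac{p_k^2}{(Nq_k\epsilon_k)^2}\Big\}. \tag{A.4}$$

*Step 2: from $\Gamma$ to $\Omega$.* For functions with normalized Hermite coefficients $g_m$ and $g_m'$, Mehler's formula states

$$\operatorname{Cov}(g(Z_j),g'(Z_{j'}))=\sum_{m\ge1}g_mg'_m\Omega_{jj'}^m .$$

We draw two consequences. First, $\operatorname{Cov}(s)=\sum_mD_m\Omega^{\circ m}D_m$, with diagonal matrices $D_m$ satisfying $\sum_mD_m^2\preceq I$. By the Schur product theorem, $\Omega^{\circ m}\preceq\kappa^{-1}I$. Thus

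$$\|\Gamma\|\le\kappa^{-1}+\|u\|^2. \tag{A.5}$$

Second, the covariance in Mehler's formula is at most $|\Omega_{jj'}|$ times the product of the standard deviations. Put

$$\Gamma^\circ_{jj'}=\operatorname{Cov}(F_j(X_j),F_{j'}(X_{j'}))=(2\pi)^{-1}\arcsin(\Omega_{jj'}/2).$$

Since $\|\hat F_j-F_j\|_\infty\le\|\hat f_j-f_j\|_2$,

$$|\Gamma_{jj'}-u_ju_{j'}-\Gamma^\circ_{jj'}|\le|\Omega_{jj'}|\big(\|\hat f_j-f_j\|_2+\|\hat f_{j'}-f_{j'}\|_2\big).$$

Each row of $\Omega$ has norm at most $\kappa^{-1}$. The map $t\mapsto2\sin(2\pi t)$ is Lipschitz and sends $\Gamma^\circ_{jj'}$ to $\Omega_{jj'}$. As $\mathcal C$ is convex,

$$\varrho^2(\theta,\hat\theta)\lesssim\|\widehat\Gamma-\Gamma\|_F^2+\|u\|^4+\sum_j\|\hat f_j-f_j\|_2^2. \tag{A.6}$$

*Step 3: Rule L.* Given $X_i$ and the indices, the bits of different clients are independent. The bit $B_{ik}$ has mean $\eta_kq_ks_{iJ_{ik}}$ and second moment $q_k/\tau_k$, and it is independent of $R_{il}$ for $l\ne k$. Hence $\widehat\Gamma$ is conditionally unbiased for $\Gamma$. The variance of an entry is at most a constant times

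$$\frac1{Nq_kq_lw_k}+\frac{K^2p_k^2p_l^2}{(Nq_kq_l\epsilon_k\epsilon_l)^2}\quad(k\ne l),\qquad\frac1{Nq_l}+\frac{p_l^4}{(Nq_l\epsilon_l)^2}\quad(k=l).$$

The condition of Theorem 3 implies

$$Nq_kq_l\epsilon_l^2\ge K^2p_kp_l^2,\qquad Nq_k\epsilon_k^2\ge p_k^4,\qquad(Nq_k)^\gamma\ge(p_k/\epsilon_k)^2,$$

where the last uses $\gamma\ge2/3$. Since $w_k\ge w_l$, the first two inequalities make each variance $\lesssim1/n_{kl}$. The second and (A.4) give

$$\mathbb E\|u\|^4\lesssim\sum_{k,l}\frac{p_kp_l}{N^2q_kq_l}\lesssim\sum_{k,l}\frac{p_kp_l}{n_{kl}}.$$

The third makes (A.3) $\lesssim(Nq_k)^{-\gamma}$. Now (A.6) and Lemma 1 prove Theorem 3.

*Step 4: Rule E.* Fix $l$, condition as in Step 1, and write $\Gamma_l=\Gamma_{\cdot,I_l}$. We drop the subject index. Given $X$ and the indices, the $K$ bits used in $Y$ are independent of one another and of $R_l$. They satisfy

$$\Pr(B_k=\pm1)=(q/\tau\pm t\,s_{J_k})/2,\qquad t=\eta q. \tag{A.7}$$

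Consequently $\mathbb EY=\alpha\Gamma_l$ and $\mathbb E\|Y\|_F^2\le q^2p/\tau$. Put $\Delta=D(\Gamma_l)$. We bound its fluctuation and its bias, and then the error of the draw.

*(a) Fluctuation.* The function $\psi$ is 1-Lipschitz with $\psi(0)=0$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$\mathbb E\sup_{\|V\|_F\le1}\Big|\frac1n\sum_i\psi(\langle V,Y_i\rangle)-\mathbb E\psi(\langle V,Y\rangle)\Big|^2\le\frac{16\,\mathbb E\|Y\|_F^2}n\lesssim\alpha^2d\zeta .$$

*(b) Bias.* Let $g(y)=y-\psi(y)$. This function is odd, with $|g'(y)|\le|y|/b$ and $|g''|\le1/b$. Fix $V$ with $\|V\|_F\le1$, and put

$$c_k=(Vs_{I_l})_{J_k},\qquad U=\sum_kB_kc_k,\qquad Q=\sum_ks_{J_k}c_k .$$

Then $\mathbb Eg(\langle V,Y\rangle)=q\,\mathbb Eg(U)$.

Condition on $X$ and the indices, and let $t$ in (A.7) vary over $[0,\eta q]$. At $t=0$ the variable $U$ is symmetric, so $\mathbb E_0g(U)=0$. With $U_{-k}=U-B_kc_k$,

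$$\frac d{dt}\mathbb E_tg(U)=\sum_ks_{J_k}\,\mathbb E_t\frac{g(U_{-k}+c_k)-g(U_{-k}-c_k)}2 .$$

By the mean value theorem, the fraction differs from $c_kg'(U)$ by at most $2c_k^2/b$. Also $\mathbb E_tU^2\le Q^2+\sum_kc_k^2$. Therefore

$$\Big|\frac d{dt}\mathbb E_tg(U)\Big|\le\frac{|Q|\,\mathbb E_t|U|+2\sum_kc_k^2}b\le\frac{3(Q^2+\sum_kc_k^2)}b .$$

Now average over the indices and $X$. We have $\mathbb E\sum_kc_k^2=\mathbb E\|Vs_{I_l}\|^2/d\le\|\Gamma\|/d$. Given $X$, the variable $Q$ has mean $s^\top Vs_{I_l}/d$ and variance at most $\|Vs_{I_l}\|^2/d$. Moreover, $(s^\top Vs_{I_l})^2\le d\|V^\top s\|^2$ and $\mathbb E\|V^\top s\|^2\le\|\Gamma\|$. Thus $\mathbb EQ^2\le2\|\Gamma\|/d$. Integrating in $t$ gives

$$\big|\mathbb E\psi(\langle V,Y\rangle)-\alpha\langle V,\Gamma_l\rangle\big|\le\frac{9\eta q^2\|\Gamma\|}{db}=\frac{9\alpha\|\Gamma\|}b .$$

With (a) and $b^{-2}=d\zeta$, this shows $\mathbb E\Delta^2\lesssim\alpha^2d\zeta(1+\|\Gamma\|^2)$.

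*(c) The draw.* For every $A$, the triangle inequality gives $\big|D(A)-\alpha\|A-\Gamma_l\|_F\big|\le\Delta$. Put $\upsilon=n\epsilon/(8b)$ and $\rho=\upsilon\alpha\|\widehat\Gamma_{\cdot,I_l}-\Gamma_l\|_F$. Given the $Y_i$, the density of $\rho$ is at most $e^{2\upsilon\Delta}$ times the Gamma$(pd,1)$ density. So the conditional mean of $e^{\rho/2}$ is at most $e^{2\upsilon\Delta}2^{pd}$. By Markov's inequality, $\rho$ exceeds $4\upsilon\Delta+2pd+y$ with conditional probability at most $e^{-y/2}$. It follows that

$$\mathbb E\|\widehat\Gamma_{\cdot,I_l}-\Gamma_l\|_F^2\lesssim\frac{\mathbb E\Delta^2}{\alpha^2}+\Big(\frac{b\,pd}{n\epsilon\alpha}\Big)^2\lesssim d\zeta(1+\|\Gamma\|^2)+b^2d^2\zeta^2\lesssim d\zeta(1+\|\Gamma\|^2).$$

*Step 5: conclusion.* As $\zeta<1$, (A.4) gives $\mathbb E\|u\|^4\lesssim\zeta^2$, and (A.5) then gives $\mathbb E\|\Gamma\|^2\lesssim1$. Summing over $l$ yields $\mathbb E\|\widehat\Gamma-\Gamma\|_F^2\lesssim p\zeta$. Since $2\gamma\ge1$, the last term in (A.3) is at most $d^2/(Nq\epsilon^2)\le\zeta$. By (A.6) and Lemma 1, the risk is $\lesssim p\{(Nq)^{-\gamma}+\zeta\}$. This proves Theorem 2. ∎

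### A.6 Proof of Theorem 4

In this proof, constants may also depend on $p$ and $\varpi$. Let $\theta$ be the truth, and put $\Lambda(\theta')=\mathbb E\ell_{\theta'}(O)$ and $\delta=\varrho(\theta,\hat\theta)$.

*Step 1: curvature.* Let $p_r$ and $p'_r$ be the densities, under $\theta$ and $\theta'$, of the coordinates observed in pattern $r$. Since $\sum_r\omega_r\equiv1$, MAR gives $\sum_r\int\omega_rp_r=\sum_r\int\omega_rp_r'=1$. Hence

$$\Lambda(\theta)-\Lambda(\theta')=\sum_r\int\omega_r\Big\{p_r\log\frac{p_r}{p'_r}-p_r+p'_r\Big\}\ge\varpi D_{KL}(P_\theta\|P_{\theta'}),$$

because every integrand is nonnegative.

This divergence is at least $D_{KL}(f_j\|f_j')\gtrsim\|f_j-f_j'\|_2^2$. Also, $\Omega_{jj'}$ is a Lipschitz function of Kendall's coefficient, which is the mean of a bounded function of two independent rows. Pinsker's inequality thus gives $|\Omega_{jj'}-\Omega'_{jj'}|^2\lesssim D_{KL}(P_\theta\|P_{\theta'})$. Since $\hat\theta$ maximizes $\widehat\Lambda$,

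$$\delta^2\lesssim(\widehat\Lambda-\Lambda)(\hat\theta)-(\widehat\Lambda-\Lambda)(\theta). \tag{A.8}$$

*Step 2: regularity of the normal scores.* Put $\bar x=\min(x,1-x)$, and let $\phi$ be the standard normal density. We have $\phi(\Phi^{-1}(v))\gtrsim\min(v,1-v)$. For $f\in\mathcal F$, this gives $\phi(z_f(x))\gtrsim\bar x$. Hence

$$|z_f'(x)|\lesssim1/\bar x,\qquad|z_f(x)|\lesssim\log(e/\bar x).$$

Along the segment $f_t=f+t(\tilde f-f)$ in $\mathcal F$, we have $\partial_tz_{f_t}=(\tilde F-F)/\phi(z_{f_t})$, and $|\tilde F-F|\le\bar x\|\tilde f-f\|_\infty$. Therefore

$$|\partial_tz_{f_t}|\lesssim\|\tilde f-f\|_\infty,\qquad|\partial_x\partial_tz_{f_t}|\lesssim\|\tilde f-f\|_\infty\frac{\log(e/\bar x)}{\bar x}.$$

Integration gives

$$\mathsf V(z_f)\lesssim L,\qquad\mathsf V(z_{\tilde f}-z_f)\lesssim L^2\|\tilde f-f\|_\infty. \tag{A.9}$$

On the $m$th level-$L$ interval from the nearer endpoint, with $m\ge2$, we have $|z_f-[z_f]|\lesssim1/m$. On each end interval, $|z_f-[z_f]|\lesssim1+|\log(2^L\bar x)|$. Thus $\|z_f-[z_f]\|_2^2\lesssim2^{-L}\le N^{-2}$. By Cauchy–Schwarz, rounding changes $\mathbb Ec_{\theta'}(O)$ by $O(1/N)$, uniformly in $\theta'$. Rounding changes the Lipschitz functions $\log f_j'$ by $O(N^{-2})$.

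*Step 3: the copula term.* Let $\mu$ be the law of $O$. Let $\mathsf e$ be the largest value of $|\hat\mu-\mu|$ over the $O(2^{Lp})$ product sets. Each value of $\hat\mu$ is an unbiased average of $N$ i.i.d. terms. The $L$th moment norm of each term is $\lesssim L^{K+p}\epsilon^{-K}$.

By the Marcinkiewicz–Zygmund inequality, the centered average has $L$th moment norm $\lesssim\sqrt{L/N}\,L^{K+p}\epsilon^{-K}$. Taking the maximum costs a factor $O((2^{Lp})^{1/L})=O(1)$. So $\mathbb E\,\mathsf e^2\lesssim L^C/(N\epsilon^{2K})$.

The norm $\mathsf V$ is submultiplicative, and $\Omega_S^{-1}$ and $\log\det\Omega_S$ are Lipschitz on $\mathcal C$. By (2.3), (A.9) and (2.2),

$$\big|(\hat\mu-\mu)([c_{\hat\theta}]-[c_\theta])\big|\lesssim L^C\mathsf e\,\big(\|\widehat\Omega-\Omega\|_F+\max_j\|\hat f_j-f_j\|_\infty\big)\lesssim L^C\mathsf e\,\delta^\gamma .$$

*Step 4: the marginal terms.* We have $\mathsf V(\log f)\lesssim1$ on $\mathcal F$. By (2.3) and the bound for a maximum of $O(2^L)$ Laplace variables, the noise in $\hat\nu_j$ contributes $\lesssim L^C/(N\epsilon)$ in expectation, uniformly over $\mathcal F$.

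It remains to bound the sampling error

$$\mathbb G_j(g)=N^{-1}\sum_i\big\{R_{ik}g(X_{ij})-\mathbb ER_{ik}g(X_{ij})\big\}$$

at $g=\log(\hat f_j/f_j)$. This $g$ lies in a fixed Hölder ball, and $\|g\|_2\lesssim\delta$.

Let $\xi_M$ be the largest norm of $\mathbb G_1,\dots,\mathbb G_p$ as linear functionals on the range of $\mathsf P_M$, equipped with the $L^2$ norm. Expanding in the basis $(e_a)$ gives $\mathbb E\xi_M^2\lesssim M/N$. Take $M=\lceil N^{1/(2\beta+1)}\rceil$, and expand $g$ uniformly as

$$g=\mathsf P_Mg+\sum_{m\ge0}(\mathsf P_{2^{m+1}M}-\mathsf P_{2^mM})g .$$

By (2.1),

$$|\mathbb G_j(g)|\lesssim\xi_M\delta+\sum_{m\ge0}(2^mM)^{-\beta}\xi_{2^{m+1}M}.$$

Since $\beta>1/2$, the series has expectation $\lesssim M^{-\beta}\sqrt{M/N}\lesssim N^{-\gamma}$.

*Step 5: conclusion.* Insert Steps 2–4 into (A.8). Young's inequality absorbs $\xi_M\delta$ and $L^C\mathsf e\,\delta^\gamma$ into the left side. It leaves the terms $\xi_M^2$ and $(L^C\mathsf e)^{2/(2-\gamma)}$. Taking expectations and applying Jensen's inequality,

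$$\mathbb E\delta^2\lesssim N^{-\gamma}+\frac{L^C}{N\epsilon}+\Big(\frac{L^C}{N\epsilon^{2K}}\Big)^{1/(2-\gamma)},\qquad\frac1{2-\gamma}=\frac{2\beta+1}{2\beta+2}.$$

If the last bracket is at most one, the last term dominates the middle term. Otherwise the claim follows from $\delta^2\lesssim1$. Lemma 1 completes the proof. ∎
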